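# Coupled decompositions in multilinear rank-$(L,L,1)$ terms under two rank conditions: a short proof of uniqueness and algebraic recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sørensen, Domanov, and De Lathauwer showed that an exact coupled decomposition in multilinear rank-$(L,L,1)$ terms is unique, and can be computed by simultaneous diagonalization, if the common factor matrix and a matrix built from compound matrices of the other factors both have full column rank. We give a short proof under the same conditions. The second condition implies that certain minors of the data span all forms of degree $L+1$ that vanish at the unknown terms. Evaluating one linear identity at these terms turns it into an eigenvector equation. Uniqueness and the correctness of the original algorithm follow from the same observation. The only result quoted is the Binet–Cauchy formula.

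**Key words.** coupled decompositions, block term decomposition, canonical polyadic decomposition, compound matrix, eigenvalue decomposition

**AMS subject classifications.** 15A22, 15A23, 15A69

## 1. Introduction

Coupled tensor decompositions model several data sets that share a factor matrix. The main result of Sørensen, Domanov, and De Lathauwer [11, subsection 5.2.3] concerns the exact coupled block term decomposition (BTD) in multilinear rank-$(L,L,1)$ terms. Under two rank conditions, recalled in (2.4) below, this decomposition is unique and can be found by simultaneous diagonalization (SD). The result includes the coupled canonical polyadic decomposition (CPD) and the BTD of a single tensor. For a single CPD it goes back to [3, 7].

The proof in [11] starts from an identity for polarized compound matrices [5], which is adapted to repeated columns. Two lemmas then describe a kernel in a space of symmetric tensors, a supplementary lemma shows that the terms are independent, and uniqueness of the SD problem is quoted. Finally, every competing decomposition is shown to satisfy the rank conditions again. Johnston, Lovitz, and Vijayaraghavan [8] give a more conceptual treatment for general conic varieties; see also [2, Proposition 2.3 and Lemma 3.1] for rank-1 matrices. That route also lifts the problem to symmetric tensors and identifies a kernel as a span of powers. It then extracts the terms with the algorithm of Harshman and Jennrich (see [9]).

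In this paper we prove uniqueness and algebraic recovery without the lifting, the kernel, or the auxiliary tensor decomposition. We write down one linear system, (2.5), and evaluate it at the unknown terms. It then says that their coordinate vectors are the eigenvectors of its solution. Symmetric tensors enter only afterward, to verify the particular SD algorithm of [11], in whose definition they occur.

The ingredients have precedents. Applying the Binet–Cauchy formula to combinations of slices is standard; see [5, Lemma 2.5]. Uniqueness from the absence of further low-rank combinations of the terms is the criterion of [7] and [4, Theorem 2.4]; see [10] for coupled decompositions. The solution of (2.5) is a multiplication matrix in the sense of polynomial system solving [1], and such matrices were used for the CPD in [12]. Our contribution is the short derivation obtained by applying this idea directly to the minors.

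Section 2 states the theorem, section 3 proves it, section 4 gives an example, and section 5 concludes. We treat exact data only. The separate result [11, Proposition 5.1], in which the common factor is known in advance, is neither used nor considered.

### 1.1. Notation

All matrices are complex. The $r$th column of $\mathbf A$ is $\mathbf a_r$, its rank is $r(\mathbf A)$, and its pseudoinverse is $\mathbf A^\dagger$. We write $\mathbf e_r$ for the unit vectors and $\mathbf 1_L$ for the all-ones vector. The outer, Kronecker, and Khatri–Rao (columnwise Kronecker) products are $\circ$, $\otimes$, and $\odot$. The operator $\operatorname{Vec}$ stacks rows, so that

$$
\operatorname{Vec}(\mathbf A\operatorname{Diag}(\mathbf z)\mathbf B^T)=(\mathbf A\odot\mathbf B)\mathbf z. \tag{1.1}
$$

The compound matrix $\mathcal C_k(\mathbf A)$ consists of the $k\times k$ minors of $\mathbf A$ in lexicographic order, and is empty if there are none. The Binet–Cauchy formula [6] states that $\mathcal C_k(\mathbf A\mathbf B^T)=\mathcal C_k(\mathbf A)\mathcal C_k(\mathbf B)^T$. A *form* is a homogeneous polynomial. *Generic* means outside the zero set of some nonzero polynomial.

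## 2. Coupled BTD

Fix $L\ge1$ and consider tensors

$$
\mathcal X^{(n)}=\sum_{r=1}^R\big(\mathbf A^{(r,n)}\mathbf B^{(r,n)T}\big)\circ\mathbf c_r\in\mathbb C^{I_n\times J_n\times K},\qquad n\in\{1,\dots,N\}, \tag{2.1}
$$

where $\mathbf A^{(r,n)}$ and $\mathbf B^{(r,n)}$ have $L$ columns. Their products may have rank less than $L$. We only require that no term vanish in all $N$ tensors. Put $\mathbf A^{(n)}=[\mathbf A^{(1,n)},\dots,\mathbf A^{(R,n)}]$, define $\mathbf B^{(n)}$ likewise, and put $\mathbf C=[\mathbf c_1,\dots,\mathbf c_R]$.

### 2.1. Matrix representation

We regard a vector $\mathbf f\in\mathbb C^{\sum_n I_nJ_n}$ as a stack of $N$ vectorized matrices of sizes $I_n\times J_n$, called its *blocks*. Let the $k$th column of $\mathbf X$ have as blocks the $k$th frontal slices of the tensors. Let $\mathbf f_r\neq\mathbf 0$ have blocks $\mathbf A^{(r,n)}\mathbf B^{(r,n)T}$. Then (2.1) reads

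$$
\mathbf X=\mathbf F\mathbf C^T=\sum_{r=1}^R\mathbf f_r\mathbf c_r^T. \tag{2.2}
$$

We call (2.1) *unique* if every decomposition of this form with at most $R$ terms has the same terms $\mathbf f_r\mathbf c_r^T$, up to order. In particular, $R$ is then minimal.

For $\mathbf f$ with blocks $\mathbf H^{(1)},\dots,\mathbf H^{(N)}$, let $\boldsymbol\phi(\mathbf f)$ be the stack of the vectors $\operatorname{Vec}(\mathcal C_{L+1}(\mathbf H^{(n)}))$. Thus $\boldsymbol\phi(\mathbf f)=\mathbf 0$ exactly when all blocks of $\mathbf f$ have rank at most $L$.

### 2.2. The rank conditions and the theorem

Let $\Omega$ be the set of nonconstant tuples $(j_1,\dots,j_{L+1})$ with $1\le j_1\le\dots\le j_{L+1}\le R$. Let $\mathbf P$ be the zero-one matrix whose rows are indexed by the tuples $1\le i_1<\dots<i_{L+1}\le RL$ and whose columns are indexed by $\Omega$. Each row has a single one, in column $(\lceil i_1/L\rceil,\dots,\lceil i_{L+1}/L\rceil)$. This tuple is nonconstant because only $L$ indices $i$ share a value of $\lceil i/L\rceil$. Define

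$$
\mathbf E=\begin{bmatrix}\mathcal C_{L+1}(\mathbf A^{(1)})\odot\mathcal C_{L+1}(\mathbf B^{(1)})\\ \vdots\\ \mathcal C_{L+1}(\mathbf A^{(N)})\odot\mathcal C_{L+1}(\mathbf B^{(N)})\end{bmatrix}\mathbf P. \tag{2.3}
$$

Our assumption is condition (5.26) of [11]:

$$
\begin{cases}\mathbf E\text{ has full column rank},\\ \mathbf C\text{ has full column rank}.\end{cases} \tag{2.4}
$$

**Theorem 2.1.** *Let (2.1) satisfy (2.4). Then $r(\mathbf X)=r(\mathbf F)=R$. If the columns of $\mathbf U$ are any basis of $\operatorname{range}(\mathbf X)$, then $\mathbf F=\mathbf U\mathbf D$ with $\mathbf D$ nonsingular, and the following hold.*

(i) *For generic $\mathbf v,\mathbf w\in\mathbb C^R$, there is exactly one $\mathbf Z\in\mathbb C^{R\times R}$ such that, for some constant matrix $\mathbf T$,*

$$
(\mathbf v^T\mathbf x)^L\,\mathbf Z\mathbf x-(\mathbf w^T\mathbf x)^L\,\mathbf x=\mathbf T\boldsymbol\phi(\mathbf U\mathbf x)\qquad\text{for all }\mathbf x\in\mathbb C^R. \tag{2.5}
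$$

*It has $R$ distinct eigenvalues, with eigenvectors $\mathbf d_1,\dots,\mathbf d_R$.*

(ii) *The decomposition (2.1) is unique.*

(iii) *The subspace $W$ used in [11, Algorithm 5], recalled in subsection 3.3, has basis $\mathbf d_1^{\otimes(L+1)},\dots,\mathbf d_R^{\otimes(L+1)}$. The associated SD problem (3.4) has the solution $\mathbf D$, and no other up to column permutation and scaling.*

The case $L=1$, where $\mathbf P$ is the identity, is the coupled CPD under [11, (4.14)]. The case $N=1$ is the single BTD under [11, (5.20)].

## 3. Computation and uniqueness of the coupled BTD

### 3.1. An auxiliary result

**Lemma 3.1.** *Assume that $\mathbf E$ has full column rank, and let $\mathbf y$ range over $\mathbb C^R$.*

(a) *A form of degree $L+1$ in $\mathbf y$ is a linear combination of the entries of $\boldsymbol\phi(\mathbf F\mathbf y)$ if and only if it vanishes at $\mathbf e_1,\dots,\mathbf e_R$.*

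(b) *If $\boldsymbol\phi(\mathbf F\mathbf y)=\mathbf 0$, then $\mathbf y$ has at most one nonzero entry.*

*Proof.* Let $\boldsymbol\mu(\mathbf y)=(y_{j_1}\cdots y_{j_{L+1}})_{j\in\Omega}$. It lists all monomials of degree $L+1$ except $y_1^{L+1},\dots,y_R^{L+1}$.

The $n$th block of $\mathbf F\mathbf y$ is $\mathbf A^{(n)}\boldsymbol\Delta\mathbf B^{(n)T}$, where $\boldsymbol\Delta=\operatorname{Diag}(\mathbf y\otimes\mathbf 1_L)$. The matrix $\mathcal C_{L+1}(\boldsymbol\Delta)$ is diagonal with entries $y_{\lceil i_1/L\rceil}\cdots y_{\lceil i_{L+1}/L\rceil}$, so it equals $\operatorname{Diag}(\mathbf P\boldsymbol\mu(\mathbf y))$. The Binet–Cauchy formula and (1.1) give

$$
\boldsymbol\phi(\mathbf F\mathbf y)=\mathbf E\,\boldsymbol\mu(\mathbf y). \tag{3.1}
$$

Since $\mathbf E$ has a left inverse, the entries of $\boldsymbol\phi(\mathbf F\mathbf y)$ and of $\boldsymbol\mu(\mathbf y)$ span the same forms. This proves (a), because the coefficient of $y_r^{L+1}$ in a form is its value at $\mathbf e_r$. It proves (b), because $y_r^Ly_s$ is an entry of $\boldsymbol\mu(\mathbf y)$ whenever $r\ne s$. ∎

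### 3.2. Eigenvalue method and uniqueness

**Dimensionality reduction.** If $\mathbf F\mathbf y=\mathbf 0$, then $\mathbf y$ has at most one nonzero entry by Lemma 3.1(b). As no $\mathbf f_r$ is zero, $\mathbf y=\mathbf 0$. Hence $r(\mathbf F)=R$. Since $\mathbf C$ has full column rank, $\operatorname{range}(\mathbf X)=\operatorname{range}(\mathbf F)$, and so $\mathbf F=\mathbf U\mathbf D$ with $\mathbf D$ nonsingular. In the variable $\mathbf x=\mathbf D\mathbf y$, Lemma 3.1(a) says that

$$
\text{the entries of }\boldsymbol\phi(\mathbf U\mathbf x)\text{ span exactly the forms of degree }L+1\text{ that vanish at }\mathbf d_1,\dots,\mathbf d_R. \tag{3.2}
$$

**Proof of (i).** The vectors $\mathbf D^T\mathbf v$ and $\mathbf D^T\mathbf w$ can be prescribed freely. For generic $\mathbf v,\mathbf w$, the numbers $\lambda_r=(\mathbf w^T\mathbf d_r/\mathbf v^T\mathbf d_r)^L$ are therefore defined and distinct. By (3.2), a matrix $\mathbf T$ as in (2.5) exists if and only if the left-hand side of (2.5) vanishes at every $\mathbf d_r$, that is, if and only if

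$$
\mathbf Z\mathbf d_r=\lambda_r\mathbf d_r,\qquad r\in\{1,\dots,R\}.
$$

Exactly one matrix has this property, namely $\mathbf D\operatorname{Diag}(\lambda_1,\dots,\lambda_R)\mathbf D^{-1}$. ∎

**Proof of (ii).** Let $\mathbf X=\widehat{\mathbf F}\widehat{\mathbf C}^T$ be a decomposition of the form (2.1) with at most $R$ terms. The range of $\widehat{\mathbf F}$ contains the $R$-dimensional space $\operatorname{range}(\mathbf F)$. Hence $\widehat{\mathbf F}=\mathbf F\mathbf Y$ with $\mathbf Y$ square and nonsingular. The blocks of $\widehat{\mathbf f}_r=\mathbf F\mathbf y_r$ have rank at most $L$, so Lemma 3.1(b) shows that $\mathbf Y$ is a scaled permutation matrix. Cancelling $\mathbf F$ in $\mathbf F\mathbf Y\widehat{\mathbf C}^T=\mathbf F\mathbf C^T$ gives $\widehat{\mathbf C}^T=\mathbf Y^{-1}\mathbf C^T$. The two decompositions thus have the same terms. ∎

Comparing coefficients of $\mathbf x$ turns (2.5) into a finite linear system for $(\mathbf Z,\mathbf T)$ whose coefficients come from the data. This yields Algorithm 1.

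> **Algorithm 1.** Eigenvalue method for an exact coupled BTD satisfying (2.4).
>
> **Input:** $\mathcal X^{(1)},\dots,\mathcal X^{(N)}$ and $L$.
>
> 1. Build $\mathbf X$ and a basis matrix $\mathbf U$ of its range.
> 2. Choose generic $\mathbf v,\mathbf w$ and solve the linear system (2.5).
> 3. Let the columns of $\mathbf D$ be a basis of eigenvectors of $\mathbf Z$.
> 4. Set $\mathbf F=\mathbf U\mathbf D$ and $\mathbf C^T=\mathbf F^\dagger\mathbf X$.
> 5. Factor the $n$th block of $\mathbf f_r$ as $\mathbf A^{(r,n)}\mathbf B^{(r,n)T}$.
>
> **Output:** $\{\mathbf A^{(r,n)}\}$, $\{\mathbf B^{(r,n)}\}$, and $\mathbf C$.

### 3.3. SD method

We first recall Algorithm 5 of [11]. Let $\Pi_s$ be the space of vectorized symmetric $R\times\dots\times R$ tensors of order $L+1$. The matrix $\mathbf R_{L+1}$ of [11, (5.13), (5.28)] has, for each $(k_1,\dots,k_{L+1})\in\{1,\dots,R\}^{L+1}$, the column

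$$
\sum_{S\subseteq\{1,\dots,L+1\}}(-1)^{L+1-|S|}\,\boldsymbol\phi\Big(\mathbf U\sum_{i\in S}\mathbf e_{k_i}\Big). \tag{3.3}
$$

The algorithm computes a basis $\mathbf m_1,\dots,\mathbf m_R$ of $W=\ker(\mathbf R_{L+1})\cap\Pi_s$ and solves the SD problem

$$
[\mathbf m_1,\dots,\mathbf m_R]=(\underbrace{\mathbf G\odot\dots\odot\mathbf G}_{L+1})\,\mathbf Q,\qquad \mathbf G,\mathbf Q\in\mathbb C^{R\times R}, \tag{3.4}
$$

for $\mathbf G$. The factors then follow as in steps 4 and 5 above, with $\mathbf G$ in place of $\mathbf D$. (In [11], $\mathbf U$ comes from a singular value decomposition of $\mathbf X$, and $\mathbf D$ is written $\overline{\mathbf C}^{-T}$.)

**Proof of (iii).** Identify a form $h$ of degree $L+1$ with the unique $\mathbf h\in\Pi_s$ such that $h(\mathbf x)=\mathbf h^T\mathbf x^{\otimes(L+1)}$. Then

$$
h\Big(\sum_{i\in S}\mathbf e_{k_i}\Big)=\sum_{\sigma:\{1,\dots,L+1\}\to S}h_{k_{\sigma(1)}\cdots k_{\sigma(L+1)}}.
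$$

In the alternating sum over $S$, every map $\sigma$ that is not a permutation of $\{1,\dots,L+1\}$ cancels. What remains is $(L+1)!\,h_{k_1\cdots k_{L+1}}$, the usual polarization formula. By (3.3), the rows of $\mathbf R_{L+1}$ are thus the entries of $\boldsymbol\phi(\mathbf U\mathbf x)$, viewed in $\Pi_s$ and multiplied by $(L+1)!$.

Take orthogonal complements in $\Pi_s$ with respect to $\mathbf h^T\mathbf h'$. This pairing is nondegenerate because $\Pi_s$ is closed under conjugation. By (3.2), the row space of $\mathbf R_{L+1}$ is $\{\mathbf d_r^{\otimes(L+1)}\}_r^\perp$. Hence

$$
W=\{\mathbf d_r^{\otimes(L+1)}\}_r^{\perp\perp}=\operatorname{span}\{\mathbf d_1^{\otimes(L+1)},\dots,\mathbf d_R^{\otimes(L+1)}\}.
$$

These powers are independent since the $\mathbf d_r$ are. So $\dim W=R$, and $\mathbf G=\mathbf D$ solves (3.4).

For any solution $\mathbf G$, the span of the $R$ vectors $\mathbf g_r^{\otimes(L+1)}$ contains $W$, so they form a basis of $W$. Therefore $\boldsymbol\phi(\mathbf U\mathbf g_r)=\mathbf R_{L+1}\mathbf g_r^{\otimes(L+1)}/(L+1)!=\mathbf 0$. By Lemma 3.1(b), each $\mathbf g_r$ is a multiple of some $\mathbf d_s$. Independence of the powers forces nonzero multiples of distinct columns of $\mathbf D$. ∎

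As in [11], problem (3.4) reduces to a matrix pencil. Contract two generic elements of $W$ with a generic vector in $L-1$ modes. By (iii), the results are $\mathbf D\boldsymbol\Lambda_1\mathbf D^T$ and $\mathbf D\boldsymbol\Lambda_2\mathbf D^T$ with generic diagonal $\boldsymbol\Lambda_1,\boldsymbol\Lambda_2$. The second times the inverse of the first is $\mathbf D\boldsymbol\Lambda_2\boldsymbol\Lambda_1^{-1}\mathbf D^{-1}$, which has distinct eigenvalues and eigenvectors $\mathbf d_r$.

## 4. Example

Let $N=R=L=2$, and let the blocks of $\mathbf F\mathbf y$ be $\operatorname{Diag}(y_1,y_1,y_2)$ and $\operatorname{Diag}(y_1,y_2,y_2)$. Then $\boldsymbol\phi(\mathbf F\mathbf y)=[y_1^2y_2,\ y_1y_2^2]^T$, so $\mathbf E$ is the identity. Each tensor contributes only one row of $\mathbf E$, so neither satisfies (2.4) on its own.

Suppose that $\mathbf U\mathbf x=\mathbf F\mathbf y$ with $y_1=x_1+x_2$ and $y_2=x_1-x_2$. For $\mathbf v=[1,0]^T$ and $\mathbf w=[1,1]^T$, system (2.5) is solved by

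$$
x_1^2\begin{bmatrix}2&2\\2&2\end{bmatrix}\mathbf x-(x_1+x_2)^2\,\mathbf x=\frac12\begin{bmatrix}1&1\\3&1\end{bmatrix}\boldsymbol\phi(\mathbf U\mathbf x).
$$

The eigenvectors of $\mathbf Z$ are $[1,1]^T$ and $[1,-1]^T$. Multiplication by $\mathbf U$ maps them to $2\mathbf f_1$ and $2\mathbf f_2$.

## 5. Conclusion

Under the rank conditions (2.4), the minors of order $L+1$ span exactly the forms of that degree that vanish at the terms of an exact coupled BTD. This one consequence of the Binet–Cauchy formula gives independence of the terms, uniqueness, recovery by a linear system and an eigenvalue decomposition, and the correctness of the SD algorithm of [11]. We make no claim about the cost or noise sensitivity of Algorithm 1 relative to that algorithm.

## References

[1] W. Auzinger and H. J. Stetter, *An elimination algorithm for the computation of all zeros of a system of multivariate polynomial equations*, in Internat. Ser. Numer. Math. 86, Birkhäuser, 1988, pp. 11–30.

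[2] J. Dastidar, T. Weicht, and A. S. Wein, *Improving the threshold for finding rank-1 matrices in a subspace*, arXiv:2504.17947, 2025.

[3] L. De Lathauwer, *A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 642–666.

[4] L. De Lathauwer, *Blind separation of exponential polynomials and the decomposition of a tensor in rank-$(L_r,L_r,1)$ terms*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1451–1474.

[5] I. Domanov and L. De Lathauwer, *Canonical polyadic decomposition of third-order tensors: Reduction to generalized eigenvalue decomposition*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 636–660.

[6] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, 1985.

[7] T. Jiang and N. D. Sidiropoulos, *Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints*, IEEE Trans. Signal Process., 52 (2004), pp. 2625–2636.

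[8] N. Johnston, B. Lovitz, and A. Vijayaraghavan, *Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond*, in Proceedings of FOCS 2023; arXiv:2212.03851.

[9] S. E. Leurgans, R. T. Ross, and R. B. Abel, *A decomposition for three-way arrays*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 1064–1083.

[10] M. Sørensen and L. De Lathauwer, *Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms—Part I: Uniqueness*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 496–522.

[11] M. Sørensen, I. Domanov, and L. De Lathauwer, *Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms—Part II: Algorithms*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1015–1045.

[12] S. Telen and N. Vannieuwenhoven, *A normal form algorithm for tensor rank decomposition*, arXiv:2103.07411, 2021.
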